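# Which performance metrics admit exact power indices for plurality-voting ensembles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sub-ensemble is rewarded with its accuracy, the Banzhaf and Shapley values of the classifiers in a plurality-voting ensemble can be computed exactly in polynomial time. Ensembles, however, are often judged by other metrics, such as the $F_1$-score. We determine for which metrics exact computation remains possible. The answer depends on the *degree* of the metric in the predictions. With $n$ classifiers, $m$ test points and a fixed number of classes, every metric of finite degree $d$ admits an algorithm with $O(m^d n)$ arithmetic operations. No metric of infinite degree admits a polynomial-time algorithm unless FPT = W[2], and the problem is #P-hard if the metric is piecewise rational. For the binary $F_1$-score, even deciding which of two classifiers ranks higher is NP-hard. When the number of classes is part of the input, every metric of degree above one is #P-hard. For macro-$F_1$, two test points suffice.

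## 1 Introduction

A plurality-voting ensemble predicts the label chosen by the largest number of its base classifiers, and resolves ties at random. Power indices attribute its performance to the classifiers by averaging their marginal contributions over all sub-ensembles.

Sarpe, Georgakopoulos and Gionis [1] recently showed that these exponentially long averages can be evaluated exactly. For $n$ classifiers, $m$ test points and $\ell$ classes, they compute the Banzhaf values in time $O(mn\ell^2)$ and the Shapley values in time $O(mn^3\ell)$, or both in time $O(mn)$ when $\ell=2$. Their game rewards accuracy, and therefore splits into one game per test point. Their experiments also report macro-$F_1$, and they list disagreement between the two metrics among their limitations. This suggests putting the metric of interest into the game itself. *For which metrics can the indices still be computed exactly?*

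We answer this question for all efficiently computable, rational-valued functions of the normalized confusion matrix. A metric has degree at most $d$ if it is a sum of terms that each read at most $d$ predictions. The classification is the same for both indices.

| Degree | Examples | $\ell$ fixed | $\ell$ in the input |
|---|---|---|---|
| at most 1 | accuracy, balanced accuracy | $O(mn)$ | polynomial |
| finite $d\ge2$ | product of $d$ class recalls | $O(m^dn)$ | #P-hard |
| infinite | $F_1$, precision, Jaccard, worst-class recall | not polynomial unless FPT = W[2]; #P-hard if piecewise rational | #P-hard |

Pruning needs only the *ranking* of the classifiers. For the $F_1$-score we show that this too is NP-hard.

Two difficulties arise. On the algorithmic side, the votes on different points are dependent, and dynamic programming over their joint counts costs $n^{\Theta(d\ell)}$. We replace it with recurrences of bounded size. On the hardness side, the votes are unweighted and no classifier can abstain, so every classifier interferes with every gadget. We remove the interference by interpolation and by symmetry.

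## 2 Related work

Shapley values of ensemble members were studied by Rozemberczki and Sarkar [2]. The closest work is [1], whose game is the accuracy case of ours. Both papers aggregate one game per test point, as do the exact algorithms for nearest-neighbor data valuation of Jia et al. [3]. We know of no earlier complexity result for ensemble games under a metric that does not split in this way.

In social choice, Wojtas et al. [4] and Imber and Kimelfeld [5] study a single election with random attendance. Winning probabilities are tractable for plurality, and #P-hard for 2-approval by a reduction from counting matchings. Our two-point construction adapts that reduction.

In database theory, Standke and Kimelfeld [6] find the tractability frontier of the Shapley value for several specific aggregate functions. Standke et al. [7] compare measures of change in a ranking, where pairwise measures can be tractable while others are #P-hard. Our theorems classify a whole family of metrics rather than a list.

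Several of our tools are borrowed. Recovering counts by adding players and solving a linear system is standard in Shapley hardness proofs (see [6]). Our recurrences come from the dimension count of Lipshitz [8], which also underlies Zeilberger's holonomic method [9]. Massazza and Radicioni [10] use recurrences to extract coefficients of bivariate series efficiently. Our ranking proof combines the high-temperature expansion of statistical physics with the reduction from matching to decoding of Berlekamp, McEliece and van Tilborg [11].

None of our results uses the Exponential Time Hypothesis, whose refutation was recently announced [12].

## 3 Preliminaries

The classifiers are indexed by $[n]$ and the test points by $[m]$. The true labels form a vector $\mathbf y\in\mathcal Y^m$. The input consists of $\mathbf y$ and all $nm$ votes.

For a nonempty coalition $S\subseteq[n]$, let $\mathcal M_e(S)$ be the set of labels with the most votes from $S$ on point $e$. The prediction $\hat y_e(S)$ is uniform on $\mathcal M_e(S)$, independently across points.

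**Definition 3.1.** For a finite label set $\mathcal Y$, a *metric* is a rational-valued function $\mu(\mathbf y,\hat{\mathbf y})$ that depends only on the confusion matrix divided by $m$. It must be computable in time polynomial in the bit length of the confusion matrix.

In particular, replicating all points equally often leaves $\mu$ unchanged. The game of $\mu$ is

$$v(S)=\mathbb E\,\mu(\mathbf y,\hat{\mathbf y}(S)),\qquad v(\emptyset)=0 .$$

We write $S+i$ for $S\cup\{i\}$. By Owen's formula [13], both power indices have the form

$$\psi_i=\int_0^1\mathbb E_p\big[v(S+i)-v(S)\big]\,d\nu(p),\tag{1}$$

where $S$ contains each classifier other than $i$ independently with probability $p$. For the Shapley value, $\nu$ is uniform. For the Banzhaf value, $\nu$ is the point mass at $1/2$. All statements below hold for either index.

**Definition 3.2.** The *degree* of $\mu$ is the least $d$ such that, for every $m$ and $\mathbf y$, the function $\mu(\mathbf y,\cdot)$ is a sum of functions of at most $d$ predictions each. If there is no such $d$, the degree is infinite.

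A polynomial of degree $d$ in the confusion matrix has degree at most $d$, even if its coefficients depend on the class sizes. On the other hand, consider $P$ positive points of which $x$ are classified correctly. The $F_1$-score is then $2x/(x+P)$, whose $P$-th finite difference is nonzero, so $F_1$ has infinite degree. The same applies to macro-$F_1$, averaged over the classes present in $\mathbf y$. Precision and the Jaccard index restrict to $P/(P+x)$, and worst-class recall restricts to $\min\{x/P,1/2\}$, so they also have infinite degree.

These five metrics are *piecewise rational*. That is, finitely many polynomial sign conditions partition the normalized confusion matrices, and on each part $\mu$ is a ratio of polynomials with nonvanishing denominator.

**Fixed number of classes.** Here $\mathcal Y$ and $\mu$ are fixed, and hidden constants may depend on them. #P-hardness refers to polynomial-time Turing reductions.

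**Theorem 3.3.** *Let $\mu$ be a metric on a fixed finite label set.*

*(a) If $\mu$ has degree at most $d$, where $1\le d<\infty$, then the indices of all classifiers can be computed with $O(m^dn)$ arithmetic operations.*

*(b) If $\mu$ has infinite degree, then a polynomial-time algorithm for $\psi_i$ implies FPT = W[2].*

*(c) If $\mu$ has infinite degree and is piecewise rational, then computing $\psi_i$ is #P-hard.*

Part (b) cannot be upgraded to #P-hardness unless #P has quasi-polynomial algorithms. To see this, raise accuracy to the power $\lfloor\log_2 q\rfloor$, where $q$ is the denominator of the fraction of positive points in lowest terms. This metric has infinite degree, yet plain dynamic programming takes time $(mn)^{O(\log m)}$.

**Theorem 3.4.** *For the binary $F_1$-score, deciding whether $\psi_i>\psi_j$ for two given classifiers is NP-hard.*

**Arbitrary number of classes.** Now $\mathcal Y=\mathbb N$. In this setting we need no symmetry assumption on $\mu$.

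**Theorem 3.5.** *Let $\mu(\mathbf y,\hat{\mathbf y})$ be any rational-valued function computable in polynomial time. If its degree is at most one, then the indices can be computed in polynomial time. Otherwise there is a fixed $\mathbf y$ for which computing $\psi_i$ is #P-hard. For macro-$F_1$, one can take $m=2$.*

## 4 Methods

This section presents the main lemmas. Their proofs, and those of the theorems, are in App. B.

A *switch* is a triple $(\mathbf y,\mathbf a,\mathbf b)$ of label vectors of equal length. For $T\subseteq[m]$, let $g(T)$ be the value of $\mu$ when the prediction is $b_e$ for $e\in T$ and $a_e$ elsewhere. Define

$$\hat g(R)=\sum_{T\subseteq R}(-1)^{|R\setminus T|}g(T).$$

Point $e$ is *active* if $a_e\ne b_e$. Clearly $\hat g(R)=0$ unless all points of $R$ are active. To *freeze* a point is to set both of its labels to $a_e$, or both to $b_e$.

A vector in $\{\pm1\}^m$ describes a classifier that votes $b_e$ where its sign is $+1$ and $a_e$ elsewhere. The *margin* $Y_e(S)$ is the sum of the signs of $S$ at $e$. Let $\theta(y)$ equal $0$, $1/2$ or $1$ according as $y$ is negative, zero or positive.

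**Lemma 4.1.**

*(i) The degree of $\mu$ is the supremum of $|R|$ over all switches and sets $R$ with $\hat g(R)\ne0$.*

*(ii) If $\hat g(R)\neq0$ and $R_0\subseteq R$, then the points outside $R_0$ can be frozen so that the new switch has $\hat g(R_0)\ne0$.*

*(iii) For classifiers described by sign vectors and $S\neq\emptyset$, we have $v(S)=\sum_R\hat g(R)\prod_{e\in R}\theta(Y_e(S))$.*

### 4.1 Metrics of finite degree

**Intuition.** The game splits into $O(m^d)$ games on at most $d$ points each. In one such game there are boundedly many types of classifiers, and the coalition counts are coefficients of a product of powers of binomials.

Along a line, these coefficients satisfy a recurrence whose size does not depend on the exponents. A recurrence derived for symbolic exponents might vanish when the input is substituted, so we derive it *after* substitution. It then fails at only boundedly many positions, and each of those is a smaller instance of the same problem.

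**Lemma 4.2.** *Fix nonzero vectors $\tau_1,\dots,\tau_J\in\mathbb Z_{\ge0}^k$, signs $\varepsilon_j\in\{\pm1\}$ and marks $e_j\in\{0,1\}$. Given integers $n_1,\dots,n_J$ and $r_1,\dots,r_k$ of absolute value at most $n$, all coefficients of the polynomial*

$$f(t)=[x^r]\prod_{j=1}^J\big(1+\varepsilon_jt^{e_j}x^{\tau_j}\big)^{n_j}$$

*can be computed with $O(n)$ arithmetic operations on numbers of $O(n)$ bits.*

### 4.2 Metrics of infinite degree

**Intuition.** Suppose the classifiers in a set $A_e$ have sign $+1$ at $e$, and the others have sign $-1$. If we could add exactly $|S|$ negative votes, then $S$ would tie at $e$ when $S\subseteq A_e$ and lose otherwise. This containment test suffices to encode set cover.

Additional classifiers join a coalition at random, so they do not supply an exact number of votes. We recover the exact offset by interpolation, using one control point $o$ to measure $|S|$.

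**Lemma 4.3.** *Suppose we are given a switch, a point $o$, a finite set $U$, and a subset $A_e\subseteq U$ for each point $e\ne o$. Put $A_R=\bigcap_{e\in R}A_e$, with $A_\emptyset=U$. With an oracle for $\psi$, the polynomial*

$$Z(\lambda)=\sum_{R\not\ni o}2^{-|R|}\,\hat g(R+o)\,\lambda^{|A_R|}$$

*can be computed in time polynomial in $m$ and $|U|$.*

A switch is *uniform* if all its active points have the same triple $(y_e,a_e,b_e)$. In that case $g(T)=G(|T|)$ and $\hat g(R)=\Delta^{|R|}G(0)$ on sets of active points, where $\Delta$ is the forward difference operator.

**Lemma 4.4.** *Let $\mu$ have infinite degree on a fixed finite label set. Given $1\le k\le M$, one can construct a uniform switch with $M+1$ active points and $\Delta^{k+1}G(0)\ne0$. This takes time $h(k)\,\mathrm{poly}(M)$ for a computable function $h$, and time $\mathrm{poly}(M)$ if $\mu$ is piecewise rational.*

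### 4.3 Ranking under the $F_1$-score

**Intuition.** A comparison returns one bit, so we cannot interpolate. Instead we expand $F_1$ in a geometric series and arrange the classifiers in pairs. Swapping the members of a pair cancels every term, except those that solve a system of parity equations. On a sufficiently large test set, the shortest solutions decide the sign of $\psi_i-\psi_j$.

For each element $u$ of a set $U$, take two classifiers $u',u''$ with *base sign* $+1$. Add $|U|-1$ classifiers with base sign $-1$. Let $Y(S)$ be the sum of the base signs of $S$, and let

$$\xi_u(S)=\mathbf 1[u'\in S]-\mathbf 1[u''\in S].$$

For a nonempty $B\subseteq U$ and a sign $\sigma_B$, the *gadget* of $B$ has one positive point for each $Q\subseteq B$. To obtain its votes:

1. Start from the base signs.
2. Flip $u'$ for $u\in Q$, and flip $u''$ for $u\in B\setminus Q$.
3. Multiply all signs by $\sigma_B(-1)^{|Q|}$.

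Sign $+1$ is a vote for the positive label. Let $X_B$ be the number of correctly classified points of the gadget, minus $2^{|B|-1}$.

**Lemma 4.5.** *Given $S\neq\emptyset$, the variables $X_B$ are independent, and each is symmetric about its mean. Exchanging $u'$ and $u''$ in $S$ turns the law of $X_B$ into that of $-X_B$ if $u\in B$, and preserves it otherwise. Moreover,*

$$\mathbb E[X_B\mid S]=\sigma_B\,h_{|B|}(Y(S))\prod_{u\in B}\xi_u(S),\qquad h_b(y)=\sum_{j=0}^b(-1)^j\binom bj\theta(y-2j).$$

### 4.4 Arbitrary number of classes

**Intuition.** On two test points, a classifier is an edge joining its two votes. A label with a single vote can win only if no other label has two votes. Requiring this on both points says that the coalition is a matching. Any interaction between two predictions exposes this event through an alternating sum of four indices.

## 5 Conclusions

The degree of a metric determines whether the power indices of a plurality-voting ensemble can be computed exactly in polynomial time. With a fixed number of classes, the tractable metrics are those of finite degree. With arbitrarily many classes, they are exactly the metrics to which the algorithms of [1] extend by linearity. Two questions remain open: whether the factor $m^d$ can be improved, and whether ranking is hard for every metric for which evaluation is hard.

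## Limitations

- The constant in Theorem 3.3(a) grows very quickly with $d$ and $\ell$. We have not implemented the algorithm and do not claim it is practical.
- The lower bounds concern exact answers in the worst case. For bounded metrics, sampling gives additive approximations, and the differences in Theorem 3.4 are exponentially small.
- Metrics with irrational values, such as the Matthews correlation coefficient, fall outside Definition 3.1.

## A Background

We use three known hardness results.

**Fact A.1** [14]. Counting the perfect matchings of a bipartite graph is #P-hard. Hence so is counting the set covers of a given size $k$.

**Fact A.2** [15]. Deciding whether a set system has a cover of size $k$ is W[2]-hard with parameter $k$.

**Fact A.3** [16]. There is a constant $\delta>0$ with the following property. Given a family of triples on $3q$ elements, it is NP-hard to distinguish whether it contains $q$ pairwise disjoint triples, or at most $(1-\delta)q$.

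## B Proofs of main results

### B.1 Auxiliary technical results

*Proof of Lemma 4.1.* (i) Möbius inversion gives $g(T)=\sum_{R\subseteq T}\hat g(R)$, and in particular

$$\mu(\mathbf y,\mathbf b)=\sum_R\hat g(R).\tag{2}$$

For fixed $\mathbf y$ and $\mathbf a$, the term $\hat g(R)$ depends only on $(b_e)_{e\in R}$. So the degree is at most the supremum. Conversely, a function that ignores some point of $R$ contributes zero to $\hat g(R)$.

(ii) The value $\hat g(R)$ is a signed sum, over $Q\subseteq R\setminus R_0$, of the numbers $\sum_{T\subseteq R_0}(-1)^{|R_0\setminus T|}g(Q\cup T)$. Choose $Q$ for which this number is nonzero. Freeze $Q$ at $\mathbf b$, and freeze the other points outside $R_0$ at $\mathbf a$.

(iii) Point $e$ receives $b_e$ with probability $\theta(Y_e(S))$, independently of the other points. Take expectations in the inversion formula. ∎

### B.2 Proofs of Sec. 4.1

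*Proof of Lemma 4.2.* If $r$ has a negative entry, then $f=0$. Otherwise $f=\sum_sf_st^s$ has degree at most $kn$, because every $\tau_j$ is nonzero.

**Step 1: a recurrence of bounded size.** Let $F$ be the product in the statement and put $H=x^{-r-\mathbf 1}F$, so that $f=[x^{-\mathbf 1}]H$. Let

$$Q=x_1\cdots x_k\prod_j\big(1+\varepsilon_jt^{e_j}x^{\tau_j}\big),\qquad c=\deg Q .$$

For each derivation $\partial\in\{t\partial_t,\partial_{x_1},\dots,\partial_{x_k}\}$, the quotient $Q\,\partial H/H$ is a polynomial of degree at most $c$. By induction, applying $q$ of these derivations to $H$ gives $PQ^{-q}H$ with $\deg P\le cq$. The input affects the coefficients of $P$, but not this degree bound.

Put $C=c(k+1)+1$ and $N=C^{k+1}$. Consider the $(N+1)^{k+2}$ series

$$t^a(t\partial_t)^b\,\partial_x^\alpha H,\qquad 0\le a,b,\alpha_1,\dots,\alpha_k\le N .$$

Each equals $PQ^{-(k+1)N}H$ for a polynomial $P$ of degree at most $CN$ in $k+1$ variables. Such polynomials span a space of dimension at most $(CN+1)^{k+1}<(N+1)^{k+2}$. A linear system of constant size therefore yields a nontrivial relation

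$$\sum_\alpha L_\alpha\,\partial_x^\alpha H=0,$$

in which each $L_\alpha$ is a linear combination of the operators $t^a(t\partial_t)^b$.

Choose $\gamma$ with $L_\gamma\neq0$ and $|\gamma|$ minimal, and extract the coefficient of $x^{-\gamma-\mathbf 1}$. Every other $\alpha$ with $L_\alpha\ne0$ has $\alpha_i>\gamma_i$ for some $i$. Its contribution comes from the power $x_i^{\alpha_i-\gamma_i-1}$, which $\partial_{x_i}^{\alpha_i}$ annihilates. The term $\gamma$ contributes $(-1)^{|\gamma|}\gamma!\,L_\gamma f$. Hence $L_\gamma f=0$.

After dividing on the left by a power of $t$, write $L_\gamma=\sum_{a=0}^Nt^ap_a(t\partial_t)$ with $p_0\ne0$ and $\deg p_a\le N$. Then

$$p_0(s)f_s=-\sum_{a=1}^Np_a(s-a)f_{s-a},\tag{3}$$

where $f_s=0$ for $s<0$. This gives $f_s$ from its predecessors in $O(1)$ operations, except at the roots of $p_0$. There are at most $N$ such roots.

**Step 2: a single coefficient.** We show by induction on $J$ that $[x^r]\prod_j(1+\varepsilon_jx^{\tau_j})^{n_j}$ can be computed in $O(n)$ operations. The case $J=0$ is trivial.

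Otherwise mark only the last factor, so that the desired number is $f(1)$, and run (3). At a root $s$ of $p_0$, use instead

$$f_s=\varepsilon_J^s\binom{n_J}{s}\,[x^{r-s\tau_J}]\prod_{j<J}(1+\varepsilon_jx^{\tau_j})^{n_j}.$$

This takes $O(n)$ operations and at most $N$ calls with $J-1$ factors. Since $N$ and $J$ are constants, the total is $O(n)$.

**Step 3: arbitrary marks.** Run (3). At each root $s$ of $p_0$, compute $f_s=[t^sx^r]F$ by Step 2, applied in $k+1$ variables.

The recurrence coefficients have $O(\log n)$ bits, and all series coefficients that occur are integers of absolute value $2^{O(n)}$. ∎

*Proof of Theorem 3.3(a).* Apply (2) with a constant vector $\mathbf a$. This writes $\mu(\mathbf y,\cdot)=\sum_{|R|\le d}\mu_R$, where $\mu_R$ reads only the predictions on $R$. For the given $\mathbf y$, the table of $\mu_R$ depends only on the true labels in $R$. So all tables are obtained from $O(1)$ evaluations of $\mu$.

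By linearity, it suffices to treat the game $v_R$ of each $\mu_R$ in $O(n)$ operations. The game $v_\emptyset$ is constant on nonempty coalitions, so assume $R\neq\emptyset$. For $S\ne\emptyset$, the value $v_R(S)$ is the average of $\mu_R$ over $\prod_{e\in R}\mathcal M_e(S)$.

The *type* of a classifier is the indicator vector $\tau\in\{0,1\}^{R\times\mathcal Y}$ of its votes on $R$. Classifiers of equal type have equal indices in $v_R$, so we consider one classifier $i$ of each of the at most $\ell^d$ types. Let $n_\tau$ be the number of other classifiers of type $\tau$.

Fix nonempty sets $W_e\subseteq\mathcal Y$ for $e\in R$. Put $r_{e,c}=n$ if $c\in W_e$, and $r_{e,c}=n-1$ otherwise. We claim that the number of $s$-element coalitions $S\not\ni i$ with $\mathcal M_e(S)=W_e$ for all $e\in R$ is

$$[t^sx^r]\ \prod_\tau(1+tx^\tau)^{n_\tau}\ \prod_{e\in R}\Big[\Big(1-\prod_{c\in\mathcal Y}x_{e,c}\Big)^{-1}\prod_{c\notin W_e}(1-x_{e,c})^{-1}\Big].$$

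Indeed, consider a coalition with vote counts $p_{e,c}$. It is counted once for each choice of integers $j_e\ge0$ such that $p_{e,c}+j_e=n$ for $c\in W_e$ and $p_{e,c}+j_e<n$ for $c\notin W_e$. There is exactly one such choice if every $W_e$ is the set of most voted labels, and none otherwise.

Subtracting the type of $i$ from $r$ gives the analogous count for $\mathcal M_e(S+i)$. Lemma 4.2 yields both counts for all $s$ in $O(n)$ operations. There are $O(1)$ choices of $(W_e)$, and the weight of a coalition in (1) depends only on its size. So $O(n)$ further operations give $\psi_i$ for the game $v_R$. ∎

### B.3 Proofs of Sec. 4.2

*Proof of Lemma 4.3.* Let $r=|U|$ and $A_o=U$. The ensembles we query contain three kinds of classifiers.

- For each $u\in U$, a *core* classifier has sign $+1$ at $e$ exactly when $u\in A_e$.
- There are $s$ *padding* classifiers with all signs $+1$, and $t$ with all signs $-1$.
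- One *probe* has sign $-1$ at every $e\ne o$, and either sign at $o$.

Let $D(s,t)$ be the index of the probe when its sign at $o$ is $+1$, minus its index when that sign is $-1$. Coalitions without the probe cancel in this difference.

Consider a coalition consisting of the probe, a set $S\subseteq U$, and padding classifiers whose signs sum to $w$. Put $z_0=|S|+w$. By Lemma 4.1(iii), the difference between its two values is

$$\delta(S,w)=\kappa(z_0)\sum_{R\not\ni o}\hat g(R+o)\prod_{e\in R}\theta\big(z_0-1-2|S\setminus A_e|\big),$$

where $\kappa(y)=\theta(y+1)-\theta(y-1)$. We have $\kappa(0)=1$, $\kappa(\pm1)=1/2$, and $\kappa=0$ at all other integers. In particular, $\delta(S,w)=0$ unless $-r-1\le w\le1$.

**Step 1: exact offsets determine $Z$.** A term with $R\ne\emptyset$ survives only if $z_0=1$ and $S\subseteq A_R$. Hence, for $0\le k\le r$,

$$\sum_{S\subseteq U}\delta(S,1-k)=\hat g(\{o\})\sum_{i=0}^r\binom ri\kappa(i+1-k)+\frac12\sum_{\emptyset\ne R\not\ni o}2^{-|R|}\hat g(R+o)\binom{|A_R|}{k}.$$

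The first term on the right can be computed directly, as can the term $R=\emptyset$ of $Z$. Since $\sum_k\binom ak(\lambda-1)^k=\lambda^a$, it suffices to find $\sum_S\delta(S,w)$ for every $w$. This number is $2^rQ_w(1/2)$, where

$$Q_w(p)=\sum_{S\subseteq U}\delta(S,w)\,p^{|S|}(1-p)^{r-|S|}.$$

**Step 2: recovering exact offsets.** By (1),

$$D(s,t)=\sum_w\int Q_w(p)\,[z^w]\,(1-p+pz)^s(1-p+p/z)^t\,d\nu(p).$$

Fix $j\ge r+2$, and put $x_w=\int p^jQ_w(p)\,d\nu(p)$ and $X(z)=\sum_wx_wz^{-w}$. A forward difference in $s$ multiplies the generating function by $p(z-1)$, and one in $t$ multiplies it by $-p(z-1)/z$. Thus

$$\Delta_s^{j-b}\Delta_t^{b}D(0,0)=(-1)^b\,[z^b]\,(z-1)^jX(z),\qquad 0\le b\le j.\tag{4}$$

The oracle provides the left-hand sides.

We claim that the linear system (4) determines $X$. Suppose all its right-hand sides vanish. The exponents of $(z-1)^jX$ lie in $[-1,j+r+1]$ and avoid $[0,j]$, so this Laurent polynomial has at most $r+2$ terms. It vanishes at $z=1$ to order at least $r+2$. Applying $(z\,d/dz)^q$ at $z=1$ for $q=0,\dots,r+1$ gives a Vandermonde system that forces all its coefficients to vanish. So $X=0$, which proves the claim. Gaussian elimination now finds every $x_w$ in polynomial time.

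For the Banzhaf value, $x_w=2^{-j}Q_w(1/2)$ and we are done. For the Shapley value, repeat with $j=r+2,\dots,2r+2$. The resulting $r+1$ moments determine $Q_w$. Indeed, if they all vanish for a polynomial $Q$ of degree at most $r$, then $\int_0^1p^{r+2}Q^2\,dp=0$, so $Q=0$. ∎

*Proof of Lemma 4.4.* Let $j\ge2$. By Lemma 4.1(i), some switch has $\hat g(R)\ne0$ with $|R|\ge\ell^3j$. Then $j$ points of $R$ share the same triple. Lemma 4.1(ii) gives a uniform switch with $j$ active points and $\Delta^jG_1(0)\neq0$. Exhaustive search finds such a switch in time depending only on $j$.

Replicate every point $t$ times. This gives a uniform switch with $L=jt$ active points, whose function satisfies $G_t(tx)=G_1(x)$. Let $\pi_t$ be the polynomial of least degree with $\pi_t(x/L)=G_t(x)$ for $x=0,\dots,L$. Then $\deg\pi_t\ge j$. We want to choose $j$ and $t$ so that

$$\deg\pi_t\ge k+1\quad\text{and}\quad L\ge2M+2.\tag{5}$$

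In general, $j=k+1$ and $t=M+1$ suffice.

Suppose now that $\mu$ is piecewise rational, with numerators and denominators of degree at most $B$, where $B\ge1$. Take the *constant* $j=B+1$. The normalized confusion matrix is an affine function of $x/L$ that does not depend on $t$. So there is an interval in $[0,1]$, of some fixed length $2\alpha>0$, on which all the sign conditions are constant. On this interval the metric is a fixed ratio $P/Q$ of polynomials in $x/L$.

Assume $\alpha L\ge B+1$ and $\deg\pi_t<\alpha L$. Then $\pi_tQ-P$ has degree less than $\alpha L+B$ and at least $2\alpha L-1$ roots, so it vanishes identically. This gives $\deg\pi_t\le B<j$, a contradiction. Hence $\deg\pi_t\ge\alpha L$ for all large $t$, and (5) holds for some $t=O(M)$.

Given (5), we find $c\in\{0,\dots,L-k-1\}$ with $\Delta^{k+1}G_t(c)\ne0$. If $c+M+1>L$, exchange $\mathbf a$ and $\mathbf b$. This replaces $c$ by $L-c-k-1<M$, so in either case $c+M+1\le L$. Finally, freeze $c$ active points at $\mathbf b$ and another $L-c-M-1$ at $\mathbf a$. ∎

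*Proof of Theorem 3.3(b) and (c).* Let $B_1,\dots,B_M\subseteq U_0$ and $1\le k\le M$ be an instance of set cover. Take the switch of Lemma 4.4, and name its active points $o,1,\dots,M$.

Let $\rho=|U_0|+1$. Extend $U_0$ to a set $U$ by adding disjoint sets $V_1,\dots,V_M$ of $\rho$ new elements each, and put $A_e=U\setminus(B_e\cup V_e)$. The sets of inactive points are arbitrary. For $R\subseteq[M]$,

$$|A_R|=\rho\,(M-|R|)+\Big|U_0\setminus\bigcup_{e\in R}B_e\Big| .$$

The last term is less than $\rho$. So $|A_R|=\rho(M-k)$ exactly when $R$ is a cover of size $k$, and therefore

$$[\lambda^{\rho(M-k)}]\,Z(\lambda)=2^{-k}\,\Delta^{k+1}G(0)\cdot\#\{\text{covers of size }k\}.$$

The factor in front is known and nonzero, so Lemma 4.3 counts the covers.

A polynomial-time algorithm for $\psi_i$ thus makes set cover fixed-parameter tractable, and (b) follows from Fact A.2. If $\mu$ is piecewise rational, the whole reduction takes polynomial time, and (c) follows from Fact A.1. ∎

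### B.4 Proofs of Sec. 4.3

*Proof of Lemma 4.5.* Given $S$, each $X_B$ is a constant plus a sum of fair coins, one for each tied point, and different gadgets use different coins. This gives independence and symmetry.

If $u\notin B$, then $u'$ and $u''$ vote alike on the gadget. If $u\in B$, then exchanging them turns the margin at the point $Q$ into the negative of the former margin at $Q\triangle\{u\}$. This gives the second claim.

It follows that the mean of $X_B$ is zero when $\xi_u=0$ for some $u\in B$, and that it changes sign with each such $\xi_u$. It remains to treat the case where $\xi_u=1$ for all $u\in B$. The margin at $Q$ is then $\sigma_B(-1)^{|Q|}(Y-2|Q|)$. Since $\theta-\frac12$ is odd,

$$\mathbb E[X_B\mid S]=\sigma_B\sum_{Q\subseteq B}(-1)^{|Q|}\big(\theta(Y-2|Q|)-\tfrac12\big)=\sigma_Bh_{|B|}(Y).\qquad∎$$

*Proof of Theorem 3.4.* We reduce from Fact A.3 and may assume that $q$ is large.

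In a no-instance, every cover of the $3q$ elements uses at least $q+\delta q/2$ triples. Indeed, a maximal disjoint subfamily of the cover has some size $s\le(1-\delta)q$, and every other triple adds at most two elements. So the cover has size at least $s+3(q-s)/2\ge q+\delta q/2$.

**Step 1: parity equations.** For a family of triples on elements $z_1,\dots,z_{3q}$, its *branch* consists of the triples together with a *path* of sets

$$\{0,p_1,z_1\},\ \{p_1,p_2,z_2\},\ \dots,\ \{p_{3q-1},p_{3q},z_{3q}\},\ \{p_{3q}\}.$$

Build a *main* branch from the input. Build a *reference* branch from $q'=q+\lceil\delta q/16\rceil$ disjoint triples. The two branches share only the element $0$. Let $U$ be the set of all elements, and let $M$ be the number of sets.

A *solution* is a subfamily whose symmetric difference is $\{0\}$. The element $0$ and each $p_i$ lie in exactly two sets. So a solution contains one whole path and no set of the other path, and we call it *main* or *reference* accordingly. It contains exactly one singleton and hence, by parity, an even number of three-element sets. Its triples cover every $z_i$ of the chosen branch an odd number of times. Define

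$$k_1=4q+1,\qquad k_2=4q'+1,\qquad k_3=4q+\lceil\delta q/2\rceil+1 .$$

The smallest reference solution has size $k_2$. In a yes-instance there is a main solution of size $k_1$. In a no-instance every main solution has size at least $k_3$. Both $k_2-k_1$ and $k_3-k_2$ are at least $\delta q/5$.

**Step 2: the ensemble.** Use the $n=3|U|-1=O(q)$ classifiers of Sec. 4.3, with one gadget for each set $B$. Let $\sigma_B=-1$ for the reference singleton, and $\sigma_B=1$ otherwise. The gadgets have $P_0\le8M$ points in total. Add positive points on which all classifiers are wrong, until there are $P=(4M)^c$ points. The constant $c\ge2$ is chosen below.

Let $W=\sum_BX_B$ and $K=P+P_0/2$. Then $|X_B|\le4$, $|W|\le4M\le K/2$, and

$$F_1=2-\frac{2P}{K+W}.$$

Draw a coalition $S$ as follows. Draw $p$ from $\nu$, include exactly one of $0',0''$ by a fair coin, and include every other classifier independently with probability $p$. This law is invariant under exchanging the members of any pair. It gives probability at least $4^{-n}$ to every coalition with $\xi_0\ne0$. By (1), and since $\mathbb E\,\xi_0=0$,

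$$\psi_{0'}-\psi_{0''}=2\,\mathbb E[\xi_0F_1]=-\frac{4P}{K}\sum_{j\ge1}(-K)^{-j}\sum_{B_1,\dots,B_j}\mathbb E[\xi_0X_{B_1}\cdots X_{B_j}].\tag{6}$$

The series converges absolutely.

**Step 3: signs of the terms.** For a sequence $B_1,\dots,B_j$, let $O$ be the family of sets that occur an odd number of times. If $O$ is not a solution, choose an element $u$ on which $B_1\triangle\cdots\triangle B_j$ and $\{0\}$ differ. By Lemma 4.5, exchanging $u'$ and $u''$ negates the term, so the term is zero.

If $O$ is a solution, then $|O|$ and $j$ are odd. An odd moment of a variable that is symmetric about its mean is a nonnegative multiple of that mean, and an even moment is nonnegative. Hence $\mathbb E[\xi_0X_{B_1}\cdots X_{B_j}\mid S]$ is a nonnegative multiple of

$$\xi_0\prod_{B\in O}\mathbb E[X_B\mid S]=\pm\,h_1(Y)\,h_3(Y)^{|O|-1}\cdot\xi_0\prod_{B\in O}\prod_{u\in B}\xi_u ,\tag{7}$$

with sign $+$ for main solutions and $-$ for reference solutions. Here $h_1\ge0$, the exponent $|O|-1$ is even, and every $\xi_u$ occurs to an even power. So (6) equals

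$$\frac{4P}{K}\big(\Sigma_{\rm main}-\Sigma_{\rm ref}\big),$$

where each $\Sigma$ sums $K^{-j}\,|\mathbb E[\xi_0X_{B_1}\cdots X_{B_j}]|$ over the sequences of that kind.

**Step 4: sizes of the terms.** If all solutions of one kind have size at least $k$, then the corresponding sum is at most

$$\sum_{j\ge k}(4M/K)^j\le2(4M/K)^k .$$

If some solution of that kind has size $k$, then the sum is at least $4^{-n}K^{-k}$. To see this, take the coalition of all classifiers $u'$ and all classifiers with base sign $-1$. It has $Y=1$ and $\xi_u=1$ for all $u$. Since $h_1(1)=h_3(1)=1$, the expression (7) equals $\pm1$ there.

Because $n$ and $k_3$ are $O(q)$, a sufficiently large constant $c$ ensures

$$K^{\delta q/5}>2\cdot4^n(4M)^{k_3}.$$

Then $\Sigma_{\rm main}>\Sigma_{\rm ref}$ in a yes-instance, and $\Sigma_{\rm main}<\Sigma_{\rm ref}$ in a no-instance. The construction has polynomial size. ∎

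### B.5 Proofs of Sec. 4.4

*Proof of Theorem 3.5.* **Degree at most one.** By (2), we can write $\mu(\mathbf y,\hat{\mathbf y})=\mu_0+\sum_e\mu_e(\hat y_e)$ with efficiently computable terms. On nonempty coalitions,

$$v(S)=\mu_0+\sum_e\sum_c\mu_e(c)\Pr[\hat y_e(S)=c],$$

where $c$ ranges over the at most $n$ labels that receive a vote at $e$. Each probability is the point-wise game of [1] with $c$ declared correct. So linearity and at most $mn$ calls to their algorithms give the indices.

**Degree at least two.** By Lemma 4.1(i) and (ii), there is a switch with exactly two active points, say $1$ and $2$, and with $J=\hat g(\{1,2\})\ne0$. For macro-$F_1$, take two points of the same class. The score is $0$, $2/3$ or $1$ when zero, one or two of them are correct, so $J=-1/3$.

Let a bipartite graph with $E\ge1$ edges be given, and let $N_k$ be its number of matchings of size $k$. Represent its vertices by distinct labels that do not occur in the switch. For each edge, create $t$ classifiers that vote for its left endpoint on point $1$ and for its right endpoint on point $2$. Add a probe that votes $a_1$ or $b_1$ on point $1$, and $a_2$ or $b_2$ on point $2$. On the inactive points, all classifiers vote for the frozen label.

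Let $D(t)$ be the alternating sum of the probe's index over its four possible vote pairs. Coalitions without the probe cancel. So fix a set $S$ of edge classifiers and add the probe to it.

No other classifier votes for the probe's labels. Therefore the probability that the probe wins on a point, or that a given vertex wins there, does not depend on which label the probe casts. Every outcome in which the probe loses on some point thus cancels from the alternating sum. The probe wins on both points with probability $(|S|+1)^{-2}$ if $S$ is a matching, and with probability $0$ otherwise. Hence

$$D(t)=J\sum_{k=0}^E\frac{N_k\,t^k}{(k+1)^2}\int p^k(1-p)^{tE-k}\,d\nu(p).$$

For the Banzhaf value, $2^{tE}D(t)$ is a polynomial in $t$ of degree at most $E$. Interpolation from $t=1,\dots,E+1$ gives every $N_k$.

For the Shapley value, put $x=tE$. The integral equals $k!\,(x-k)!/(x+1)!$, so

$$(x+1)\prod_{q=0}^{E-1}(x-q)\cdot D(t)=J\sum_{k=0}^E\frac{N_k\,k!}{(k+1)^2E^k}\,\pi_k(x),\qquad \pi_k(x)=x^k\prod_{q=k}^{E-1}(x-q).$$

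The right-hand side is a polynomial in $x$ of degree at most $E$, and the same $E+1$ values of $t$ determine it. We know that $N_0=1$. For $k\ge1$, the polynomial $\pi_k$ vanishes at $0$ to order exactly $k$, so a triangular system gives $N_1,\dots,N_E$.

In both cases we obtain the number of perfect matchings, and Fact A.1 completes the proof. ∎
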